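# A Short Proof of Linear Convergence for Natural Gradient Descent with Exact Fisher-block Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a short, self-contained proof of the linear convergence theorem for TENGraD, the block-diagonal natural gradient method of Soori, Can, Mu, Gürbüzbalaban and Mehri Dehnavi. The stability radius, damping range, learning rate range and convergence rate are all unchanged. Once the update is written with one damped pseudo-inverse per layer, the rate follows from the triangle inequality. We also prove that the iterates stay in the ball where the Jacobian is stable, which the original argument uses without proof. Summing step lengths cannot establish this, because the trajectory can be longer than the radius. A telescoping sum of the residuals does.

## 1 Introduction

Natural Gradient Descent (NGD) [2] preconditions the gradient with the inverse Fisher matrix. For deep networks this matrix is usually replaced by its diagonal blocks, one per layer. TENGraD [1] inverts the damped blocks exactly. Its main guarantee [1, Theorem 1] is that the full-batch squared error decays at least as fast as $(1-\eta)^k$, provided that the layer Jacobians have full row rank at initialization and vary little on a ball around it.

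For exact NGD, Zhang *et al.* [3] introduce these two conditions and prove the same rate. As in the analysis of gradient descent by Du *et al.* [4], there are two things to show: the residual contracts while the weights are in the ball, and the weights never leave it.

For block-diagonal NGD, Karakida and Osawa [5] show that each step multiplies the residual of an $L$-layer network by $1-\eta L$, in the limit of infinite width and zero damping. Bahamou *et al.* [6] adapt [3] to smaller blocks, for suitable damping and sufficiently small learning rates. Ou *et al.* [7] treat a related method under the assumption that the Gram matrices are constant during training.

**Motivation and contributions:** The proof in [1] also adapts [3]. It lifts the Jacobian to an $Ln$-row matrix, splits an integral for the change in output into two terms, expands the squared error, and estimates the resulting terms separately. It applies the stability assumption at every iterate, but does not show that the iterates lie in the ball. Our contributions are:

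- A derivation of the rate from one linearization bound and the triangle inequality. The lifted matrix, the split integral and the expansion of the squared error are not needed.
- A short proof that the iterates remain in the ball for the entire range of learning rates in [1]. Section 5 shows why the usual path-length argument does not suffice.
- As a by-product, a rate independent of the depth for the learning rate $1/L$.

Several ingredients are known. The singular value bounds in Lemma 1(i)–(ii) are essentially those of [1, 3], and are reproved here. Identity (3) is a damped form of Wedin's decomposition [8]. Comparing the residual with the scalar recursion $1-\eta L$, and the preconditioner with its initial value, follows the asymptotic analysis of [5]. What we add is a telescoping estimate that makes this comparison work with the fixed constants of [1].

## 2 Background and Definitions

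The parameters $W\in\mathbb R^p$ are divided into $L$ layers. The outputs on the $n$ training inputs form the vector $u(W)\in\mathbb R^n$, the targets are $y\in\mathbb R^n$, and the loss is the squared error.

***Jacobian.*** The Jacobian of $u$ is $J(W)=[J_1(W),\dots,J_L(W)]$, with one column block per layer. To include non-smooth activations, we only require that $u$ be locally Lipschitz and that $J$, defined everywhere, equal its derivative almost everywhere. This holds for backpropagation in ReLU networks [9]. We use the mean value inequality in its standard form for such maps: if the derivative has norm at most $K$ almost everywhere on a ball, then the map is $K$-Lipschitz on that ball.

***TENGraD update rule.*** With $r_k=u(W_k)-y$, the full-batch iteration is

$$
W_{k+1}=W_k-\eta\Big(\operatorname{Diag}_{l\in[L]}\big(J_l(W_k)^\top J_l(W_k)\big)+\mu I\Big)^{-1}J(W_k)^\top r_k. \tag{1}
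$$

Let $\alpha$ be the damping parameter. The proof in [1] averages the Fisher matrix and the gradient over the samples, which gives $\mu=n\alpha$. The rule displayed in [1, Section 4] omits the averaging, which gives $\mu=\alpha$. We cover both.

***Notations.*** We write $[L]=\{1,\dots,L\}$, $\operatorname{Diag}$ for a block-diagonal matrix, and $\|\cdot\|$ for the Euclidean and spectral norms. The index $l$ refers to layers, and $j,k$ refer to iterations.

## 3 Exact Fisher-block Inversion as a Damped Pseudo-inverse

The damped pseudo-inverse of a matrix $X$ is

$$
X^\sharp=(X^\top X+\mu I)^{-1}X^\top=X^\top(XX^\top+\mu I)^{-1}.
$$

Let $P(W)\in\mathbb R^{p\times n}$ be the vertical stack of $J_1(W)^\sharp,\dots,J_L(W)^\sharp$, and let $P_k=P(W_k)$. Then (1) reads

$$
W_{k+1}=W_k-\eta P_kr_k. \tag{2}
$$

For matrices $X,Y$ of the same shape,

$$
X^\sharp-Y^\sharp=X^\sharp(Y-X)Y^\sharp+\mu(X^\top X+\mu I)^{-1}(X-Y)^\top(YY^\top+\mu I)^{-1}. \tag{3}
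$$

To check this, multiply by $X^\top X+\mu I$ on the left and by $YY^\top+\mu I$ on the right. Both sides become $X^\top(Y-X)Y^\top+\mu(X-Y)^\top$.

## 4 Linear Convergence in TENGraD

We use the two assumptions of [1], omitting its conditions on the data, which are not needed.

**Assumption 1.** $\lambda_0:=\min_{l\in[L]}\lambda_{\min}\big(J_l(W_0)J_l(W_0)^\top\big)>0$.

**Assumption 2.** For some $0<C\le\frac12$, we have $\|J(W)-J(W_0)\|\le\frac C3\sqrt{\lambda_0}$ on the ball

$$
B=\big\{W:\ \|W-W_0\|\le3\|r_0\|/\sqrt{\lambda_0}\big\}.
$$

In [1], Assumption 2 is written with the symbol for an iterate but is also applied between iterates. We state it on the ball, as in [3, Condition 2]. Section 5 shows that a bound at the iterates alone would not imply convergence.

**Theorem 1** (stated in [1]). *Under Assumptions 1 and 2, let*

$$
0<\alpha\le\frac{4\lambda_0}{9n},\qquad
\gamma=\frac{\lambda_0}{\lambda_0+\frac94n\alpha},\qquad
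0<\eta<\bar\eta:=\frac{2L\gamma-1-2C\sqrt L\gamma}{(L+C\sqrt L\gamma)^2}.
$$

*Then the iterates (1), with $\mu=n\alpha$ or $\mu=\alpha$, satisfy for all $k\ge0$*

$$
\|u(W_k)-y\|^2\le(1-\eta)^k\,\|u(W_0)-y\|^2 .
$$

The proof is in the Appendix. Its idea is that each layer nearly solves the linearized problem on its own, so $JP$ is close to $LI$. This gives the contraction. It also shows that $\eta Lr_j$ is close to $r_j-r_{j+1}$, so the sum of the residual vectors telescopes up to a controlled error. That sum governs the displacement of the weights, even when the residual changes sign at every step.

The same proof covers the learning rate $1/L$, whether or not it is below $\bar\eta$.

**Corollary 1.** *With the same assumptions and damping, $\mu=n\alpha$ and $\eta=1/L$,*

$$
\|r_k\|\le\big(1-\gamma+C\gamma/\sqrt L\big)^k\|r_0\|\le(3/4)^k\|r_0\|.
$$

## 5 Examples

The following examples are not used in the proofs. Both have $n=1$, $W_0=0$, $y=1$ and $\lambda_0=1$, so $B$ has radius $3$. Put $h=\eta/(1+\mu)$.

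**The trajectory can be longer than the radius.** For $u(W)=w_1+\dots+w_L$, with one parameter per block, Assumption 2 holds for every $C$. Here $r_k=-(1-hL)^k$, and the step lengths sum to $h\sqrt L/(1-|1-hL|)$. Let $C,\alpha\to0$ and let $\eta$ approach $\bar\eta$. Then $h\to(2L-1)/L^2$, and the total length tends to $(2L-1)/\sqrt L$. This exceeds $3$ for every $L\ge4$.

**Stability is needed between iterates.** Take $L=1$ and $u(w)=\frac h{2\pi}\sin\frac{2\pi w}h$. Then $W_k=kh$. The Jacobian equals $1$ at every iterate, yet $r_k=-1$ for all $k$.

## 6 Conclusion

The convergence theorem for TENGraD holds with its original constants. Given elementary bounds on a damped pseudo-inverse, the triangle inequality gives the rate, and a telescoping sum keeps the iterates where the assumptions apply.

## A Appendix

### A.1 Outline

Section A.2 proves Theorem 1 and Corollary 1 for $\mu=n\alpha$. Step 1 there replaces the argument of [1], and Step 2 supplies the part that [1] omits. Section A.3 deduces the case $\mu=\alpha$.

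### A.2 Proofs of Section 4

Dividing $u$ and $y$ by $\sqrt{\lambda_0}$, and $\alpha$ by $\lambda_0$, leaves the iterates, $B$, $C$ and $\gamma$ unchanged. So assume $\lambda_0=1$. Then $\mu\le\frac49$ and $\gamma=\frac{4/9}{4/9+\mu}$. Put

$$
c=C\gamma\sqrt L,\qquad a=L\gamma-c,\qquad b=L+c .
$$

Since $C\le\frac12$, we have $b>a\ge\frac12\gamma\sqrt L$. The condition $\eta<\bar\eta$ reads $\eta b^2<2a-1$.

**Lemma 1.** *For every $W\in B$:*

*(i) $J(W)P(W)$ is symmetric, with eigenvalues in $[L\gamma,L]$;*

*(ii) $\|P(W)\|\le\frac32\gamma\sqrt L$;*

*(iii) $\|P_0\|\le\sqrt L$ and $\|P(W)-P_0\|\le c$.*

**Proof of Lemma 1.** Let $X=J_l(W)$ and $Y=J_l(W_0)$, so that $\|X-Y\|\le C/3$. The $n$ singular values of $Y$ are at least $1$, hence each singular value $\sigma$ of $X$ is at least $\frac23$. The symmetric matrix $XX^\sharp$ has eigenvalues $\sigma^2/(\sigma^2+\mu)\in[\gamma,1]$. Summing over $l$ gives (i).

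The singular values of $X^\sharp$ are $\sigma/(\sigma^2+\mu)$. This function decreases for $\sigma\ge\frac23\ge\sqrt\mu$ and equals $\frac32\gamma$ at $\sigma=\frac23$. Thus

$$
\|X^\sharp\|\le\tfrac32\gamma,\qquad \|Y^\sharp\|\le\tfrac1{1+\mu}\le\min\{1,\tfrac32\gamma\}.
$$

As $\|\mu(X^\top X+\mu I)^{-1}\|\le1$, identity (3) gives $\|X^\sharp-Y^\sharp\|\le\frac C3\big(\frac32\gamma+\frac1{1+\mu}\big)\le C\gamma$. Stacking $L$ blocks multiplies these bounds by at most $\sqrt L$, which proves (ii) and (iii). ∎

**Proof of Theorem 1.**

*Step 1: the residual contracts inside $B$.* Suppose $W_j,W_{j+1}\in B$. On $B$ we have $\|J(W)-J(W_j)\|\le\frac{2C}3$, so the mean value inequality, (2) and (ii) give

$$
\big\|r_{j+1}-\big(I-\eta J(W_j)P_j\big)r_j\big\|\le\tfrac{2C}3\,\|\eta P_jr_j\|\le\eta c\,\|r_j\|. \tag{4}
$$

By (i), $\|I-\eta J(W_j)P_j\|\le\max\{1-\eta L\gamma,\ \eta L-1\}$. The triangle inequality therefore yields

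$$
\|r_{j+1}\|\le q\,\|r_j\|,\qquad q:=\max\{1-\eta a,\ \eta b-1\}. \tag{5}
$$

Since $0<a<b$, we have $q^2\le1-2\eta a+\eta^2b^2<1-\eta$. This is the claimed rate, provided that all iterates lie in $B$.

*Step 2: the iterates stay in $B$.* From $\eta(2b-a)\le\eta b^2/a<2$ we get

$$
1-q=\min\{\eta a,\ 2-\eta b\}\ge\eta\min\{a,\ b-a\}. \tag{6}
$$

Assume inductively that $W_0,\dots,W_k\in B$, and put $S=\eta\sum_{j\le k}\|r_j\|$. By (5), $S\le\eta\|r_0\|/(1-q)$, and so

$$
\min\{a,\ b-a\}\,S\le\|r_0\|. \tag{7}
$$

We bound $W_{k+1}-W_0=-\eta\sum_{j\le k}P_jr_j$ in two ways. First, (ii) gives

$$
\|W_{k+1}-W_0\|\le\tfrac32\gamma\sqrt L\,S\le3aS. \tag{8}
$$

Second, let $e_j=r_{j+1}-(1-\eta L)r_j$ for $j<k$. By (4) and (i),

$$
\|e_j\|\le\eta(c+L-L\gamma)\|r_j\|=\eta(L-a)\|r_j\|.
$$

Summing the definition of $e_j$ gives

$$
\eta L\sum_{j\le k}r_j=r_0-(1-\eta L)r_k+\sum_{j<k}e_j .
$$

Because $|1-\eta L|\le q<1$ and $\|r_k\|\le\|r_0\|$, this vector has norm at most $2\|r_0\|+(L-a)S$. Now write $P_j=P_0+(P_j-P_0)$. Using (iii) and $\sqrt L\le L$,

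$$
\|W_{k+1}-W_0\|\le\Big\|\eta L\sum_{j\le k}r_j\Big\|+cS\le2\|r_0\|+(b-a)S. \tag{9}
$$

By (7), one of the bounds (8) and (9) is at most $3\|r_0\|$. Hence $W_{k+1}\in B$, which completes the induction. ∎

**Proof of Corollary 1.** The condition $\eta<\bar\eta$ was used only to obtain $q^2<1-\eta$ and (6). For $\eta=1/L$ we have $q=\max\{L-a,\ c\}/L=1-\eta a$, so (6) holds directly. The iterates therefore stay in $B$, and (5) applies with $q=1-\gamma(1-C/\sqrt L)$. Finally, $q\le\frac34$ because $\gamma\ge\frac12$ and $C\le\frac12$. ∎

### A.3 The Update without Averaging

The update with $\mu=\alpha$ is the averaged update with damping $\alpha/n$. Replacing $\alpha$ by $\alpha/n$ preserves the damping condition and does not decrease $\gamma$. In

$$
\bar\eta=\frac{2(L-C\sqrt L)-1/\gamma}{L^2/\gamma+2CL^{3/2}+C^2L\gamma},
$$

the numerator increases and the denominator decreases with $\gamma\in(0,1]$. So $0<\eta<\bar\eta$ is preserved as well, and Section A.2 applies. ∎
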